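# How much is lost by measuring bitstrings in random circuit benchmarking?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy random circuit can be modeled as a mixture of $k$ independent Haar-random states in dimension $d$, whose weights are the probabilities of its error patterns. Manole et al. found the optimal accuracy for learning these weights from $n$ noisy bitstrings and $m$ reference bitstrings per pattern. In terms of $\tau=n\min\{m/d,1\}\ge1$, their $\ell_2$ rate is $\min\{(k/\tau)^{1/2},(\log k/\tau)^{1/4},1\}$. We determine how far this rate improves when the two devices prepare the same states, but may perform arbitrary ideal measurements and exchange classical messages. For $k\ge3$, throughout the parameter range of their theorem, the optimal rate is $\min\{\sqrt k/\tau,\tau^{-1/2}\}+n^{-1/2}$. Thus the effective sample size $\tau$ is squared, down to the shot-noise floor, and no protocol does better. If the noisy device must measure its copies one at a time and $n\le m$, the optimal rate is $\tau^{-1/2}$, independently of $k$. For fixed $k$ and weights bounded away from zero, collective measurements make the error in excess of shot noise exponentially small in $\tau$.

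## I. Introduction

Random circuit sampling (RCS) is a standard test of quantum processors [2]. Building on a mixture model of Rinott, Shoham and Kalai [3], Manole, Mark, Gong, Ye, Polyanskiy and Choi [1] showed that RCS data determine the probabilities of many individual error patterns. They also showed that classical simulation can be replaced by *side information*: bitstrings from a reference computer that prepares the state associated with each pattern. With $n$ noisy samples and $m<d$ reference samples per pattern, accuracy $\epsilon$ in $\ell_2$ costs

$$
nm\asymp d\cdot\min\{k/\epsilon^2,\ \log k/\epsilon^4\}. \tag{1}
$$

Their lower bound applies to every way of processing the bitstrings. In this setting, however, both sources of data are quantum computers, and measuring in the computational basis is a choice. It is therefore unclear which factors in (1) come from comparing two separate devices, and which come from that choice.

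For a single overlap, the choice costs nothing. Anshu, Landau and Liu [5] proved that, with equal sample sizes, counting collisions in a shared random basis is optimal among all protocols using local operations and classical communication (LOCC), including collective ones. One might expect the same for error learning.

In this work, we show that the factor $d$ in (1) is unavoidable, whereas the other factor can be replaced by essentially its square root. For $k\ge3$, in the model and parameter range of Ref. [1], accuracy $\epsilon$ is attainable by LOCC if and only if, up to constants,

$$
nm\gtrsim d\cdot\min\{\sqrt k/\epsilon,\ 1/\epsilon^2\}
\quad\text{and}\quad n\gtrsim1/\epsilon^2. \tag{2}
$$

We also identify the resource behind each gain. Quantum memory in the reference device removes the dependence on $k$. Quantum memory in the noisy device improves the dependence on $\epsilon$ beyond $1/\epsilon^2$, and for $n\le m$ we prove that it is necessary for this.

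These are information-theoretic results. The devices have access only to copies of the states, and everything after state preparation is assumed noiseless. We do not claim that the optimal measurements are practical on present hardware.

## II. Overview

Let $c_i$ be the weight of pattern $i$. Suppose that $m\le d$, so that $\tau=nm/d$. The number of collisions between the noisy bitstrings and the reference bitstrings for pattern $i$ has mean about $\tau(1+c_i)$. The background term $\tau$ causes an error of order $\tau^{-1/2}$ in every weight, however small that weight is.

The reference device can remove most of this background. A joint measurement of its $m$ copies of the $i$th state produces a classical vector $u_i$. Its squared overlap is about $m/d$ with that state and about $1/d$ with the others. The noisy device tests each of its copies against $u_1,\dots,u_k$. The number of *hits* on $u_i$ then has mean of order $\tau c_i+n/d$. The error in $c_i$ falls to roughly $\sqrt{c_i/\tau}$, and the squares of these errors sum to $1/\tau$.

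The second gain uses the fact that $c_i$ is nearly an eigenvalue of the noisy state. With quantum memory, the noisy device can attach to each copy an estimate of its eigenvalue, which we call a *tag*. It needs the reference only to learn which eigenvalue belongs to which pattern, and a few hits suffice for that. Only patterns with $\tau c_i\lesssim1$ go unnoticed, which leaves an error of order $1/\tau$ per weight.

We prove a matching lower bound for each gain. First, no LOCC protocol can reliably detect an exchange of two weights of size $1/\tau$. Second, if the noisy device has no quantum memory and $n\le m$, then no protocol can reliably detect a shift of small order $\tau^{-1/2}$ between two large weights. For the second bound we write the derivative of the averaged state as a sum of two-register operators. These become orthogonal after a random partial transposition, so the argument covers all adaptive strategies without tracking a posterior distribution.

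**Related Work.** The model and the rate (1) are due to Ref. [1]. Comparison of two devices through randomized measurements was proposed in Ref. [4]. For one overlap and $n=m$, Ref. [5] established the sample complexity $\max\{\sqrt d/\epsilon,1/\epsilon^2\}$. It also asked about estimating several quantities at once, and whether collective measurements remain unhelpful for other distributed tasks. Extensions to mixed instances and limited quantum communication appear in Refs. [6, 7]. To our knowledge, the optimal LOCC rate for labeled mixture weights was not previously known.

Several of our tools are borrowed. Testing one device against the outcome of Hayashi's measurement [10] on the other appears in Ref. [5]. Lemma 1 is an unequal-sample form of the key inequality of that paper, which rests on work of Chiribella [8]. We use the random purification channel of Tang, Wright and Zhandry [11], and its combination with Hayashi's measurement from Ref. [12]. Reading eigenvalues from copies of a state goes back to Refs. [13, 14]. Partial transposes of permutation operators were used by Harrow [9] to bound local measurements, and our random splitting of registers is the usual decoupling device [19]. The closest analogues of our single-copy lower bound concern purity estimation on one device [6, 15–17].

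## III. Learning from two quantum devices

### A. The model

We write $\psi=|\psi\rangle\langle\psi|$ and let $\Delta_k$ be the probability simplex. Throughout, $d\ge2$, $n,m\ge1$, and the following assumption holds.

**(H)** The states $\psi_1,\dots,\psi_k$ are independent and Haar-distributed on $\mathbb C^d$. For an unknown $c\in\Delta_k$, the noisy device holds $n$ copies of $\rho=\sum_ic_i\psi_i$, and the reference device holds $m$ copies of each $\psi_i$. Neither device has any other information about the states.

Measuring every copy in the computational basis gives exactly the Porter–Thomas model of Ref. [1]. We set

$$\tau=n\min\{m/d,1\}.$$

For a class of protocols, the minimax risk is $\inf\sup_{c\in\Delta_k}\mathbb E\|\hat c-c\|_2$. The infimum runs over the class, and the expectation includes the random states. We compare three risks.

- $\mathcal M$: both devices measure in the computational basis.
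- $\mathcal M_1$: *single-copy protocols*. The noisy device measures each copy separately, possibly adaptively. The reference device and the two-way classical communication are unrestricted.
- $\mathcal M_\star$: all LOCC protocols, with collective operations allowed on both devices.

Thus $\mathcal M_\star\le\mathcal M_1\le\mathcal M$. Theorem 1 of Ref. [1] states that, under its condition (S),

$$
\mathcal M\asymp_\gamma\min\Big\{\Big(\frac k\tau\Big)^{1/2},\Big(\frac{\log k}\tau\Big)^{1/4},1\Big\}. \tag{3}
$$

Condition (S) implies that $n^{1+\gamma}\le d$ for a fixed $\gamma>0$, that $k\le d$, and that either $km\le d$ or $m\ge d$. We use (3) only for comparison.

Any improvement must change the measurement made by the noisy device.

**Proposition 1.** *If the noisy device measures every copy in the computational basis, the minimax risk equals $\mathcal M$, even when the reference device may measure its copies arbitrarily.*

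### B. Estimators

Our protocols use one message, sent by the reference device. They rely on the covariant measurement and the purification channel, both recalled in Appendix A. We assume $k\le d$ and $n\ge3$, and discard reference copies so that $m\le d$. With $L$ a sufficiently large universal constant, put

$$
n_0=\lfloor n/3\rfloor,\qquad \beta=\frac{m+1}{d+m},\qquad t=\frac{n_0\beta}{L}\asymp\tau .
$$

The reference device applies the covariant measurement to each $\psi_i^{\otimes m}$ and sends the normalized outcomes $u_1,\dots,u_k$. If $\|\sum_i|u_i\rangle\langle u_i|\|>L$, the protocol aborts and returns zero. Otherwise, the operators $|u_i\rangle\langle u_i|/L$, completed by one further outcome, define the *probe measurement*. We call outcome $i$ a hit on $i$.

#### 1. The counting estimator

The noisy device applies the probe measurement to each of $n_0$ copies and records the number $N_i$ of hits on $i$. With $h=\lceil1+1/\gamma\rceil$, define

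$$
\tilde c_i=N_i/t,\qquad \hat c_i^{\rm cnt}=\tilde c_i\,\mathbf 1\{N_i\ge h\}.
$$

This is a single-copy protocol.

#### 2. The tagging estimators

The noisy device first applies the purification channel, which attaches a $k$-dimensional ancilla to each copy. It then uses three blocks of $n_0$ copies.

1. On the first block, it computes $\tilde c_i$ as above.
2. On the second, it keeps only the ancillas, purifies them into $\mathbb C^k\otimes\mathbb C^k$, and applies the covariant measurement. Viewing the outcome as a $k\times k$ matrix $Y$, it sets $\hat\sigma=YY^\dagger/n_0$.
3. On each copy in the third, it applies the probe measurement to the system and measures the observable $\hat\sigma$ on the ancilla. The eigenvalue obtained is the tag of that copy.

The estimator $\hat c_i^{\rm tag}$ is the average of $\min\{x,2\tilde c_i\}$ over the tags $x$ of the hits on $i$. The estimator $\hat c_i^{\rm med}$ is a median of those tags, truncated at $1$. Both are zero if there is no such hit.

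### C. Sample complexity

Our main result gives the optimal rate over all protocols.

**Theorem 1.** *Assume (H), $3\le k\le d$ and $n^{1+\gamma}\le d$. Suppose that at least one of $km\le d$, $m\ge d$ and $k\ge\tau$ holds. Then*

$$
\mathcal M_\star\asymp_\gamma\min\Big\{\frac{\sqrt k}{\tau},\frac1{\sqrt\tau},1\Big\}+\frac1{\sqrt n}.
$$

*The lower bound holds with a universal constant for all $k\ge3$ and all $n,m,d$.*

The hypotheses follow from condition (S) when $k\ge3$. The first term is the rate (3) with $\tau$ replaced by $\tau^2$ and the logarithm removed. For fixed $k\ge3$, shot-noise accuracy $n^{-1/2}$ is reached at $m\asymp d/\sqrt n$, whereas bitstrings require $m\gtrsim d$.

The next result isolates the role of memory in the noisy device.

**Theorem 2.** *Assume (H), $2\le k\le d$ and $n^{1+\gamma}\le d$. Then $\mathcal M_1\lesssim_\gamma\min\{\tau^{-1/2},1\}$. If also $n\le m$, then*

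$$\mathcal M_1\asymp_\gamma\min\{\tau^{-1/2},1\}.$$

For fixed $k$ and $n\le m$, the collision estimator of Ref. [1] is therefore optimal in a much larger class than previously known. Adaptive bases, interaction and a reference with unlimited quantum memory improve it only by a constant. For growing $k$, Theorem 2 removes the dependence on $k$ in (3). Table I summarizes the comparison.

| Protocols | $3\le k\le\epsilon^{-2}$ | $k\gg\epsilon^{-2}$ |
|---|---|---|
| Bitstrings [1] | $k/\epsilon^2$ | $\log k/\epsilon^4$ |
| Single-copy, for $n\le m$ | $1/\epsilon^2$ | $1/\epsilon^2$ |
| All LOCC | $\sqrt k/\epsilon$ | $1/\epsilon^2$ |

*Table I. The order of $\tau$ that is necessary and sufficient for small $\ell_2$ error $\epsilon$, under condition (S) and given $n\gtrsim\epsilon^{-2}$.*

The lower bound of Theorem 1 comes from very rare patterns. When these are absent, the gain is exponential. Let a superscript $\lambda$ indicate that the supremum in the risk is restricted to weights with $\min_ic_i\ge\lambda$.

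**Theorem 3.** *Fix $k\ge2$ and $0<\lambda<1/k$. Assume (H) and $k,n\le d$. Then*

$$
n^{-1/2}+e^{-\tau}\ \lesssim\ \mathcal M_\star^\lambda\ \lesssim\ n^{-1/2}+e^{-\tau/C}.
$$

*If $n\le m$, then $\mathcal M_1^\lambda\gtrsim\min\{\tau^{-1/2},1\}$. Here $C$ and the implicit constants depend only on $k$ and $\lambda$.*

For example, let $n=m$ be a large constant multiple of $\sqrt{d\log d}$. Collective measurements then achieve error $O(d^{-1/4})$, while every single-copy protocol has worst-case error $\Omega(1/\sqrt{\log d})$.

## IV. Outlook

The threshold $nm\asymp d$ of Ref. [1] persists under every measurement and any amount of classical communication. Above it, the rate depends on which device can store its copies.

Three questions remain open here. Our bounds on $\mathcal M_\star$ need not match when $d/k<m<d$ and $k<\tau$, a range outside condition (S). The lower bound of Theorem 2 may extend to $n\gg m$, where our single-copy argument gives only $\min\{1,\sqrt d/n\}$. Finally, we do not know whether the dependence on $k$ in (3) is optimal when both devices lack memory but may choose their measurements adaptively.

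## References

[1] T. Manole, D. K. Mark, W. Gong, B. Ye, Y. Polyanskiy and S. Choi, *How much can we learn from quantum random circuit sampling?*, arXiv:2510.09919.

[2] F. Arute et al., *Quantum supremacy using a programmable superconducting processor*, Nature **574**, 505 (2019).

[3] Y. Rinott, T. Shoham and G. Kalai, *Statistical aspects of the quantum supremacy demonstration*, Statist. Sci. **37**, 322 (2022).

[4] A. Elben et al., *Cross-platform verification of intermediate scale quantum devices*, Phys. Rev. Lett. **124**, 010504 (2020).

[5] A. Anshu, Z. Landau and Y. Liu, *Distributed quantum inner product estimation*, STOC 2022, arXiv:2111.03273.

[6] W. Gong, J. Haferkamp, Q. Ye and Z. Zhang, *On the sample complexity of purity and inner product estimation*, arXiv:2410.12712.

[7] S. Arunachalam and L. Schatzki, *Distributed inner product estimation with limited quantum communication*, arXiv:2410.12684.

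[8] G. Chiribella, *On quantum estimation, quantum cloning and finite quantum de Finetti theorems*, TQC 2010.

[9] A. W. Harrow, *Approximate orthogonality of permutation operators, with application to quantum information*, arXiv:2309.00715.

[10] M. Hayashi, *Asymptotic estimation theory for a finite-dimensional pure state model*, J. Phys. A **31**, 4633 (1998).

[11] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.

[12] A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.

[13] M. Keyl and R. F. Werner, *Estimating the spectrum of a density operator*, Phys. Rev. A **64**, 052311 (2001).

[14] S. Lloyd, M. Mohseni and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).

[15] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

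[16] J. Lee and C. Wadhwa, *Optimal purity estimation with incoherent measurements*, arXiv:2609.40248.

[17] Z. Li, M. Liu, C. Tian, S. Qin and J. C. S. Lui, *Optimal sample complexity of purity estimation and purest state identification with limited quantum memory*, arXiv:2611.36429.

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[19] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence* (Springer, 1999).

---

# Supplementary Material

## Appendix A: Notation and Background

The letter $C$ and the constants in $\lesssim$ are universal unless stated otherwise. We write $d^{(r)}=d(d+1)\cdots(d+r-1)$ and $[n]=\{1,\dots,n\}$. For a given protocol, $P_c$ is the law of its output, averaged over the states. We use three known facts.

**Haar moments.** If $W_\kappa$ permutes tensor factors according to $\kappa$, then

$$
\mathbb E\,\psi^{\otimes r}=\frac1{d^{(r)}}\sum_{\kappa\in S_r}W_\kappa. \tag{A1}
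$$

**The covariant measurement** [10]. Let $\nu$ be the standard complex Gaussian measure on $\mathbb C^D$. By Wick's formula, the operators $|y\rangle\langle y|^{\otimes r}\,d\nu(y)/r!$ form a measurement on the symmetric subspace. On $r$ copies of a unit vector $x$, the outcome has density $|\langle x|y\rangle|^{2r}/r!$ with respect to $\nu$. Hence, up to a global phase,

$$
y=\sqrt R\,x+g-\langle x|g\rangle x, \tag{A2}
$$

where $R\sim{\rm Gamma}(r+1,1)$ and $g\sim\nu$ are independent.

**Random purification** ([11]; see [12, Theorem 1.1]). For $k\le D$ and $r\ge1$, there is a channel with the following property. For every state $\rho$ on $\mathbb C^D$ of rank at most $k$, it maps $\rho^{\otimes r}$ to $\mathbb E_U\Phi_U^{\otimes r}$. Here $|\Phi_U\rangle=(I\otimes U)|\Phi\rangle$, the vector $|\Phi\rangle\in\mathbb C^D\otimes\mathbb C^k$ is any purification of $\rho$, and $U$ is a Haar-random unitary.

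## Appendix B: Proofs of Lower Bounds

### 1. Proof of Proposition 1

Write $\langle z|\psi_i\rangle=\sqrt{\pi_i(z)}\,e^{\mathrm i\theta_{iz}}$. The phases are independent and uniform, and are independent of $\Pi=(\pi_i)_i$. The law of the noisy bitstrings depends on the states only through $\Pi$.

For a histogram $V$ of size $m$, let $|V\rangle$ be the normalized uniform superposition of the strings with that histogram. Averaging over the phases gives

$$
\mathbb E[\psi_i^{\otimes m}\mid\Pi]=\sum_V\Pr\{{\rm Mult}(m;\pi_i)=V\}\,|V\rangle\langle V|,
$$

independently over $i$. So the joint state of the noisy bitstrings and the reference copies is unchanged if the reference measures in the computational basis and then prepares $|V\rangle$ from each observed histogram. Any reference measurement can thus be simulated from bitstrings. ∎

### 2. Arbitrary protocols

We use only one property of LOCC. The measurement operator of every event is separable, that is, a sum of operators $E\otimes F$ with $E,F\succeq0$ acting on the two devices.

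**Lemma 1** (cf. [5, 8]). *Let $E\succeq0$ act on $a$ registers and $F\succeq0$ on $b$ registers. For Haar-random $\psi$,*

$$
\mathbb E\big[{\rm Tr}(E\psi^{\otimes a})\,{\rm Tr}(F\psi^{\otimes b})\big]\ge e^{-ab/d}\;\mathbb E\,{\rm Tr}(E\psi^{\otimes a})\;\mathbb E\,{\rm Tr}(F\psi^{\otimes b}).
$$

*Proof.* We may compress $E$ and $F$ to the symmetric subspaces. Expand the left side using (A1). Up to multiplication on both sides by elements of $S_a\times S_b$, each permutation swaps $j$ registers of the first group with $j$ of the second, for some $j$. Its contribution is ${\rm Tr}(E_jF_j)/d^{(a+b)}\ge0$, where $E_j$ and $F_j$ are the partial traces down to $j$ registers.

Keep only the $a!\,b!$ terms with $j=0$. Since $\mathbb E\,{\rm Tr}(E\psi^{\otimes a})=a!\,{\rm Tr}E/d^{(a)}$, the inequality holds with the factor

$$
\frac{d^{(a)}d^{(b)}}{d^{(a+b)}}=\prod_{r=0}^{a-1}\frac{d+r}{d+b+r}\ge e^{-ab/d}. \qquad ∎
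$$

**Lemma 2.** *Let $c'$ be obtained from $c$ by exchanging entries $i$ and $j$. For every LOCC protocol,*

$$1-{\rm TV}(P_c,P_{c'})\ge\exp\{-(c_i+c_j)\,nm/d\}.$$

*Proof.* The state $\rho^{\otimes n}$ is the average of $\psi_{s_1}\otimes\cdots\otimes\psi_{s_n}$ over label strings $s\sim c^{\otimes n}$. Let $n_i(s)$ be the number of labels equal to $i$, and let $P^s$ be the output law given $s$. Let $Q^s$ be the output law when, on the noisy device only, $\psi_i$ and $\psi_j$ are replaced by two fresh independent Haar states.

Fix a term $E\otimes F$ of the operator of an event. Conditionally on all states other than $\psi_i$, its contribution has the form treated in Lemma 1, with $a=n_i(s)$ and $b=m$. Apply that lemma, and then apply it again to $\psi_j$. This gives $P^s\ge e^{-(n_i(s)+n_j(s))m/d}Q^s$ as measures, so

$$
P_c\ \ge\ Q:=\mathbb E_{s\sim c^{\otimes n}}\big[e^{-(n_i(s)+n_j(s))m/d}\,Q^s\big].
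$$

The expression in brackets is unchanged when the symbols $i$ and $j$ are exchanged in $s$. Hence also $P_{c'}\ge Q$. By Jensen's inequality, $Q$ has total mass at least $e^{-(c_i+c_j)nm/d}$. ∎

**Proposition 2.** *If $k\ge3$ and $m\le d$, then $\mathcal M_\star\gtrsim\min\{\sqrt k/\tau,\tau^{-1/2},1\}$.*

*Proof.* We use Assouad's method. Put

$$\eta=\min\{1,1/\tau\},\qquad p=\min\{\lfloor(k-1)/2\rfloor,\lfloor1/\eta\rfloor\}\ge1.$$

Independently for $j\le p$, let $(c_{2j-1},c_{2j})$ be $(\eta,0)$ or $(0,\eta)$ with equal probability. Put the remaining weight $1-p\eta$ on $c_k$.

Condition on all pairs except one. The two remaining hypotheses are at $\ell_1$ distance $2\eta$, and by Lemma 2 their output laws have overlap at least $e^{-1}$. The average $\ell_1$ error on that pair is therefore at least $\eta/e$. Summing over pairs and applying Cauchy–Schwarz gives

$$
\mathbb E\|\hat c-c\|_2\ge\frac{p\eta}{e\sqrt{2p}}\gtrsim\min\{\sqrt k\,\eta,\sqrt\eta\}. \qquad ∎
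$$

### 3. Single-copy protocols

**Lemma 3.** *Let $c$ and $c'=c+\epsilon(1,-1,0,\dots,0)$ lie in $\Delta_k$, where $\epsilon>0$. Suppose that the first two entries of both vectors are at least $\lambda>0$.*

*(a) Every protocol satisfies ${\rm TV}(P_c,P_{c'})\le\epsilon\sqrt{n/\lambda}$.*

*(b) Every single-copy protocol satisfies*

$${\rm TV}(P_c,P_{c'})\le8\epsilon\sqrt{\frac{n(n+m/\lambda)}{d}}.$$

*Proof.* (a) The output is obtained from the label string $s\sim c^{\otimes n}$ by a random map that does not depend on $c$. Data processing and Pinsker's inequality give the claim, since ${\rm KL}(c'\|c)\le\chi^2(c'\|c)\le2\epsilon^2/\lambda$.

(b) Let $M$ be the operator of an event. Both $M$ and $I-M$ are separable across $n+1$ parties, namely the $n$ noisy copies and the reference device. Hence, if $\Gamma$ denotes transposition of any set of noisy registers,

$$0\preceq M^\Gamma\preceq I. \tag{B1}$$

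Label the noisy registers by $[n]$. Write the state of all $n+km$ registers as

$$\omega=\bigotimes_j\omega_j=\rho^{\otimes n}\otimes\bigotimes_i\psi_i^{\otimes m}.$$

Let $\omega^{\ell\to X}$ be this product with factor $\ell$ replaced by $X$, and use the same notation for an ordered pair of registers. Along the segment $c+\theta(1,-1,0,\dots,0)$,

$$
\frac{d}{d\theta}\mathbb E\,\omega=\sum_{\ell\in[n]}\mathbb E\big[\omega^{\ell\to\psi_1}-\omega^{\ell\to\psi_2}\big].
$$

We bound the trace of $M$ against this derivative at an arbitrary point of the segment, whose weights we again denote by $c$.

*Step 1: an identity for the derivative.* Let $\mathsf S$ be the swap operator. Decomposing $S_{r+1}$ into cosets of $S_r$ in (A1) gives

$$
(d+r)\,\mathbb E\psi^{\otimes(r+1)}=\Big(I+\sum_{j=1}^r\mathsf S_{0j}\Big)\big(I\otimes\mathbb E\psi^{\otimes r}\big).
$$

Since $\mathsf S_{0j}\psi^{\otimes(r+1)}=\psi^{\otimes(r+1)}$, this is equivalent to

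$$
d\,\mathbb E\psi^{\otimes(r+1)}=I\otimes\mathbb E\psi^{\otimes r}+\sum_{j=1}^r\mathbb E\big[\mathsf S_{0j}\big((I-\psi)\otimes\psi^{\otimes r}\big)\big]. \tag{B2}
$$

Define $K_i=\mathsf S\big((I-\psi_i)\otimes\psi_i\big)$. Let $w_{ij}$ be the probability that register $j$ carries label $i$. It equals $c_i$ for a noisy register, $1$ for a reference copy of $\psi_i$, and $0$ otherwise.

Condition on the labels of all registers other than $\ell$, apply (B2) to those with label $i$, and average over the labels. This gives

$$
d\,\mathbb E\,\omega^{\ell\to\psi_i}=\mathbb E\,\omega^{\ell\to I}+\sum_{j\ne\ell}w_{ij}\,\mathbb E\,\omega^{(\ell,j)\to K_i}.
$$

The first term does not depend on $i$, so it cancels in the derivative. Therefore

$$
\frac d{d\theta}\mathbb E\,\omega=\frac1d\,\mathbb E[Z_1-Z_2],\qquad Z_i=\sum_{\ell\in[n]}\sum_{j\ne\ell}w_{ij}\,\omega^{(\ell,j)\to K_i}. \tag{B3}
$$

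*Step 2: decoupling.* Fix the states and $i\in\{1,2\}$, and omit all terms with $w_{ij}=0$. Let $T$ be a uniformly random subset of $[n]$. Then $Z_i=\mathbb E_TZ_{i,T}$, where

$$
Z_{i,T}=\sum_{\ell\in T}\sum_{j\notin T}w'_j\,\omega^{(\ell,j)\to K_i}.
$$

Here $w'_j=4c_i$ for a noisy register and $w'_j=2$ for a reference copy of $\psi_i$.

Fix $T$ and let $\Gamma$ transpose the registers in $T$. Let $z$ range over an orthonormal basis of the orthogonal complement of $|\psi_i\rangle$. Then

$$
K_i=\sum_z|\psi_i\rangle\langle z|\otimes|z\rangle\langle\psi_i|,\qquad
K_i^\Gamma=|\chi\rangle\langle\bar\psi_i\otimes\psi_i|,\qquad |\chi\rangle=\sum_z|\bar z\rangle|z\rangle .
$$

We have $\|\chi\|^2=d-1$. The partial trace of $K_i^\Gamma$ over either register is zero, because $\langle\psi_i|z\rangle=0$.

*Step 3: orthogonality.* Let $|\phi_j\rangle=\omega_j^{+}|\psi_i\rangle$, where $+$ denotes the pseudoinverse. Since $\omega_j\succeq w_{ij}\psi_i$,

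$$\omega_j|\phi_j\rangle=|\psi_i\rangle,\qquad\langle\phi_j|\omega_j|\phi_j\rangle\le1/w_{ij}.$$

Let $\Lambda_{\ell j}=|\chi\rangle\langle\bar\phi_\ell\otimes\phi_j|$ act on registers $(\ell,j)$, and put $\Lambda=\sum_{\ell\in T,\,j\notin T}w'_j\Lambda_{\ell j}$. Then $Z_{i,T}^\Gamma=\Lambda\omega^\Gamma$, and $\omega^\Gamma$ is a product state. By (B1) and Cauchy–Schwarz,

$$
|{\rm Tr}(MZ_{i,T})|^2\le\|\Lambda\omega^\Gamma\|_1^2\le{\rm Tr}(\Lambda\,\omega^\Gamma\Lambda^\dagger).
$$

Consider a cross term ${\rm Tr}(\Lambda_{\ell j}\omega^\Gamma\Lambda_{\ell'j'}^\dagger)$ with $(\ell,j)\ne(\ell',j')$. Since $\ell,\ell'\in T$ and $j,j'\notin T$, one of the registers $\ell,j$ lies outside $\{\ell',j'\}$. Tracing out that register takes a partial trace of $K_i^\Gamma$, so the cross term vanishes.

Each diagonal term is at most $d/(c_iw_{ij})$. Hence

$$
{\rm Tr}(\Lambda\,\omega^\Gamma\Lambda^\dagger)\le\sum_{\ell,j}\frac{(w'_j)^2\,d}{c_iw_{ij}}\le nd\Big(16n+\frac{4m}{\lambda}\Big).
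$$

This holds for every $T$ and every choice of the states. By (B3),

$$
\Big|\frac d{d\theta}{\rm Tr}(M\,\mathbb E\omega)\Big|\le8\sqrt{n(n+m/\lambda)/d}.
$$

Integrating over $\theta\in[0,\epsilon]$ proves the claim. ∎

## Appendix C: Proofs of Upper Bounds

This appendix proves the following bounds for the estimators of Section III B.

**Proposition 3.** *Let $k,n,m\le d$, $n\ge3$ and $\tau\ge1$. For every $c\in\Delta_k$:*

*(a) If $n^{1+\gamma}\le d$, then $\mathbb E\|\hat c^{\rm cnt}-c\|_2^2\lesssim_\gamma1/\tau$.*

*(b) $\mathbb E\|\hat c^{\rm tag}-c\|_2^2\lesssim k/\tau^2+k^3/n^2+1/n$.*

*(c) If $c_i>0$, then $\mathbb E|\hat c_i^{\rm med}-c_i|\lesssim\sqrt{k/n}+e^{-c_i\tau/C}$.*

The hypotheses imply $\tau\le\min\{n,m\}$, which we use throughout.

### 1. Preliminaries

The pairs $(\psi_i,u_i)$ are independent over $i$, and each $u_i$ is Haar-distributed. Thus the $u_i$ have the law of the normalized columns of a $d\times k$ complex Gaussian matrix. Except with probability $Ce^{-d/C}$, that matrix has norm at most $C\sqrt d$ [18, Theorem 4.4.5], and all its columns have squared norm at least $d/2$. For a suitable $L$, aborting therefore contributes at most $Ce^{-d/C}\lesssim1/n$ to each bound.

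The estimate of $c_i$ uses the probe outcomes only to decide which copies are hits on $i$. Its law is unchanged if the probe is replaced by the two-outcome measurement with element $|u_i\rangle\langle u_i|/L$. That measurement is defined even on the abort event. We may therefore bound each coordinate using it, without conditioning on the protocol not aborting.

Fix $i$, write $a=c_i$, and define

$$
A=\frac{|\langle u_i|\psi_i\rangle|^2}{\beta},\qquad B=\frac1\beta\sum_{l\ne i}c_l|\langle u_i|\psi_l\rangle|^2,\qquad q=aA+B .
$$

Given the states and $u_i$, the number of hits on $i$ in a block is binomial with mean $tq$.

**Lemma 4.** *For every integer $p\ge1$,*

$$
\mathbb EA^p\le p!,\qquad\mathbb E(A-1)^4\le9/m^2,\qquad\Pr\{A<1/2\}\le e^{-m/6},
$$

$$
\mathbb EB^p\le p!\,(2/m)^p,\qquad \mathbb E\,e^{mB/4}\le2 .
$$

*Consequently,*

$$
\mathbb E(\tilde c_i-a)^4\lesssim(a/\tau+1/\tau^2)^2. \tag{C1}
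$$

*Proof.* By (A2), $\beta A=R/(R+R')$, where $R$ and $R'$ are independent Gamma variables of shapes $m+1$ and $d-1$. This ratio is independent of $R+R'$, so $\mathbb E[R/(m+1)\mid A]=A$. By Jensen's inequality, $\mathbb E\varphi(A)\le\mathbb E\varphi(R/(m+1))$ for every convex $\varphi$. This gives the two moment bounds for $A$, and also

$$
\Pr\{A<1/2\}\le e^{(m+1)/2}\,\mathbb Ee^{-R}=(\sqrt e/2)^{m+1}\le e^{-m/6}.
$$

For $l\ne i$, the state $\psi_l$ is independent of $u_i$, so $\mathbb E|\langle u_i|\psi_l\rangle|^{2p}\le p!/d^p$. Minkowski's inequality and $d\beta\ge m/2$ give the moments of $B$. Summing the exponential series gives $\mathbb Ee^{mB/4}\le2$.

A binomial variable with mean $\mu$ has fourth central moment at most $3\mu^2+\mu$. Hence

$$
\mathbb E(\tilde c_i-q)^4\le\frac{3\,\mathbb Eq^2}{t^2}+\frac{\mathbb Eq}{t^3}\lesssim\frac{(a+1/\tau)^2}{\tau^2}.
$$

Together with $\mathbb E(q-a)^4\lesssim a^4/m^2+1/m^4$, this proves (C1). ∎

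### 2. Proof of Proposition 3(a)

Suppose first that $a\ge1/m$. By Lemma 4,

$$
\mathbb E(\tilde c_i-a)^2\le\frac{\mathbb Eq}t+\mathbb E(q-a)^2\lesssim\frac{a+1/m}{\tau}+\frac{a^2}m+\frac1{m^2}\lesssim\frac a\tau .
$$

When $N_i<h$, the squared error of $\hat c_i^{\rm cnt}$ is $a^2$. If $a\le2h/t$, this is at most $2ha/t$. Otherwise $\tilde c_i<a/2$, and it is at most $4(\tilde c_i-a)^2$. Thus $\mathbb E(\hat c_i^{\rm cnt}-a)^2\lesssim_\gamma a/\tau$.

Now suppose that $a<1/m$, so that $a^2\le a/\tau$. Since $h\ge2$,

$$N_i^2\,\mathbf 1\{N_i\ge h\}\le h^h\,N_i(N_i-1)\cdots(N_i-h+1).$$

The right side has expectation at most

$$h^h\,\mathbb E(tq)^h\lesssim_\gamma(\tau/m)^h=(n/d)^h\le1/d,$$

because $n/d\le d^{-\gamma/(1+\gamma)}$. So $\mathbb E(\hat c_i^{\rm cnt}-a)^2\lesssim_\gamma a/\tau+1/(d\tau^2)$. Summing over the $k\le d$ coordinates proves the claim. ∎

### 3. The law of the tags

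After the first purification, we may regard the noisy device as holding independent copies of

$$|\Phi\rangle=\sum_l\sqrt{c_l}\,|\psi_l\rangle|e_l\rangle,$$

where $e_1,\dots,e_k$ is a random orthonormal basis unknown to it. Assume $a>0$ and write $e=e_i$. The next lemma shows that $e$ is nearly an eigenvector of $\hat\sigma$ with eigenvalue $a$. We state it for $\hat\sigma^{1/2}$, which gives the sharper control needed for small weights.

**Lemma 5.** *Let $\delta=\langle e|\hat\sigma|e\rangle-a$ and $v=\|(\hat\sigma^{1/2}-\sqrt a)e\|^2$. Then*

$$
\mathbb E\delta^2\lesssim\frac an+\frac{k^2}{n^2},\qquad\mathbb Ev^2\lesssim\frac{k^2}{n^2}.
$$

*Proof.* The reduced state $\sigma$ of the ancilla satisfies $\sigma e=\sqrt a\sum_l\sqrt{c_l}\langle\psi_i|\psi_l\rangle e_l$. Hence

$$
\langle e|\sigma|e\rangle=a,\qquad\|(\sigma-a)e\|^2=aD,\qquad D=\sum_{l\ne i}c_l|\langle\psi_i|\psi_l\rangle|^2 .
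$$

Minkowski's inequality gives $\mathbb ED^2\le2/d^2\le2/n^2$.

Condition on the second purification, viewed as a $k\times k$ matrix $X$ with $XX^\dagger=\sigma$ and $\|X\|_F=1$. By (A2), $\hat\sigma=\hat X\hat X^\dagger$, where

$$
\hat X=X+\Xi,\qquad\Xi=\frac{\zeta X+G}{\sqrt{n_0}},\qquad\zeta=\sqrt R-\sqrt{n_0}-{\rm Tr}(X^\dagger G).
$$

Here $G$ is a standard complex Gaussian matrix and $R\sim{\rm Gamma}(n_0+1,1)$. We have $\mathbb E|\zeta|^4\lesssim1$, since $|\sqrt R-\sqrt{n_0}|\le|R-n_0|/\sqrt{n_0}$.

The vector $e'=X^\dagger e/\sqrt a$ has norm one and is independent of $(G,R)$. Therefore

$$
\mathbb E|\langle e|\Xi|e'\rangle|^2\lesssim\frac1n,\qquad\mathbb E\|\Xi^\dagger e\|^4+\mathbb E\|\Xi e'\|^4\lesssim\frac{k^2}{n^2}. \tag{C2}
$$

The bound on $\delta$ follows from the identity $\delta=2\sqrt a\,{\rm Re}\langle e|\Xi|e'\rangle+\|\Xi^\dagger e\|^2$.

To bound $v$, consider

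$$H=\begin{pmatrix}0&\hat X\\\hat X^\dagger&0\end{pmatrix},\qquad \xi=\begin{pmatrix}e\\e'\end{pmatrix}.$$

The matrix $|H|$ is block diagonal, with upper block $\hat\sigma^{1/2}$. Also $\big||x|-\sqrt a\big|\le|x-\sqrt a|$ for real $x$. Thus

$$
\begin{aligned}
v&\le\|(|H|-\sqrt a)\xi\|^2\le\|(H-\sqrt a)\xi\|^2\\
&=\Big\|\Xi e'+\frac{(\sigma-a)e}{\sqrt a}\Big\|^2+\|\Xi^\dagger e\|^2\le2\|\Xi e'\|^2+2D+\|\Xi^\dagger e\|^2 .
\end{aligned}
$$

Now apply (C2) and the bound on $\mathbb ED^2$. ∎

Condition on everything preceding the third block. A hit on $i$ leaves the ancilla in a state proportional to

$$
w=\beta^{-1/2}\sum_l\sqrt{c_l}\,\langle u_i|\psi_l\rangle\,e_l=\alpha e+b,
$$

where $b\perp e$, $|\alpha|^2=aA$, $\|b\|^2=B$ and $\|w\|^2=q$. The number $N'$ of hits on $i$ in this block is binomial with mean $tq$. Given $N'$, their tags are independent, with the law $\mu$ determined by

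$$
\mu(f)=\langle w|f(\hat\sigma)|w\rangle/q. \tag{C3}
$$

### 4. Proof of Proposition 3(b)

Write $\hat a=\hat c_i^{\rm tag}$. By summing over $i$, it suffices to show that

$$
\mathbb E(\hat a-a)^2\lesssim\frac1{\tau^2}+\frac an+\frac{k^2}{n^2}. \tag{C4}
$$

Since $0\le\hat a\le2\tilde c_i$, we always have $|\hat a-a|\le3a+2|\tilde c_i-a|$. If $a\le1/\tau$, this and (C1) prove (C4). Assume from now on that $a>1/\tau$. We split the expectation into three events.

*First event: $|\tilde c_i-a|>a/4$.* Here $|\hat a-a|\le56(\tilde c_i-a)^2/a$. By (C1), the contribution is $O(1/\tau^2)$.

*Second event: $|\tilde c_i-a|\le a/4$ and $A<1/2$.* The error is at most $4$, and the probability is at most $e^{-m/6}\lesssim1/\tau^2$.

*Third event: $|\tilde c_i-a|\le a/4$ and $A\ge1/2$.* Now $q\ge|\alpha|^2\ge a/2$, and the truncation level $2\tilde c_i$ lies in $[3a/2,5a/2]$. Let $f(x)=\min\{x,2\tilde c_i\}-a$. For $x\ge0$,

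$$
|f(x)|\le2a,\qquad|f(x)|\le3\sqrt a\,|\sqrt x-\sqrt a|,\qquad|f(x)-(x-a)|\le30(\sqrt x-\sqrt a)^2 .
$$

For the last inequality, the left side is at most $x\,\mathbf 1\{x\ge3a/2\}$, and $(1-\sqrt{2/3})^{-2}<30$. By the spectral theorem,

$$
\|f(\hat\sigma)\|\le2a,\qquad\|f(\hat\sigma)e\|^2\le9av,\qquad|\langle e|f(\hat\sigma)|e\rangle|\le|\delta|+30v .
$$

Substituting $w=\alpha e+b$ into (C3) gives

$$
|\mu(f)|\le|\delta|+30v+6\sqrt{2vB}+4B\lesssim|\delta|+v+B,\qquad
\mu(f^2)\le18av+16aB .
$$

If $N'\ge1$, then $\hat a-a$ is an average of $N'$ independent values of $f$. If $N'=0$, it equals $-a$. We also have

$$\mathbb E\big[\mathbf 1\{N'\ge1\}/N'\big]\le\mathbb E\big[2/(N'+1)\big]\le2/(tq).$$

The conditional mean squared error is therefore at most

$$
a^2e^{-ta/2}+\mu(f)^2+\frac{4\mu(f^2)}{ta}\ \lesssim\ \frac1{\tau^2}+\delta^2+v^2+B^2 .
$$

Here we used $(v+B)/\tau\lesssim v^2+B^2+1/\tau^2$. Taking expectations and applying Lemmas 4 and 5 proves (C4). ∎

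### 5. Proof of Proposition 3(c)

By Lemma 4, the event $\{A\ge1/2,\ B\le a/32\}$ fails with probability at most $e^{-m/6}+2e^{-ma/128}$. Work on this event, and let

$$J=\{x\ge0:(\sqrt x-\sqrt a)^2\le16v\}.$$

Markov's inequality for the spectral measure of $e$ gives $\|\mathbf 1_{J^c}(\hat\sigma)e\|^2\le1/16$. By (C3),

$$\mu(J^c)\le\frac{|\alpha|^2/8+2B}{q}\le\frac14 .$$

Let $N_{\rm in}$ and $N_{\rm out}$ count the hits on $i$ whose tags lie inside and outside $J$. Since the copies in the third block are conditionally independent,

$$
\Pr\{N_{\rm out}\ge N_{\rm in}\}\le\mathbb E\,3^{(N_{\rm out}-N_{\rm in})/2}\le e^{-tq(1-\sqrt3/2)}\le e^{-ta/16}.
$$

This includes the case of no hits. If $N_{\rm in}>N_{\rm out}$, every median lies in the interval $J$. After truncation at $1$, its distance from $a$ is at most $8\sqrt v$. The error is at most $1$ in all other cases, and $\mathbb E\sqrt v\lesssim\sqrt{k/n}$ by Lemma 5. Since $m\ge\tau\asymp t$, the claim follows. ∎

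## Appendix D: Proofs of Main Results

All upper bounds are trivial when $\tau<1$ or $n<3$, since returning zero has error at most $1$. We exclude these cases when applying Proposition 3. For $m>d$, we apply it with $m$ replaced by $d$, which leaves $\tau$ unchanged.

For the lower bounds we use Le Cam's inequality: the larger of the risks at $c$ and $c'$ is at least

$$
\tfrac12\|c-c'\|_2\,\big(1-{\rm TV}(P_c,P_{c'})\big). \tag{D1}
$$

Apply Lemma 3 with $c=(1/2,1/2,0,\dots,0)$ and $\lambda=1/4$. Choose $\epsilon\le1/4$ as large as possible while keeping the relevant bound on total variation at most $1/2$. For all $k\ge2$, this gives

$$
\mathcal M_\star\gtrsim n^{-1/2},\qquad\mathcal M_1\gtrsim\min\Big\{1,\sqrt{\frac d{n(n+m)}}\Big\}. \tag{D2}
$$

Starting instead from uniform weights, with $\epsilon\le1/k-\lambda$, gives (D2) for $\mathcal M_\star^\lambda$ and $\mathcal M_1^\lambda$, with constants depending on $k$ and $\lambda$.

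**Proof of Theorem 1.** For $m\le d$, the lower bound follows from Proposition 2 and (D2). For $m>d$ we have $\tau=n$, so the claimed rate is of order $n^{-1/2}$ and (D2) suffices.

For the upper bound, suppose first that $m\ge d$ or $k\ge\tau$. The claimed rate is then of order $\tau^{-1/2}$, which Proposition 3(a) attains. In the remaining case $km\le d$, so $k/n\le1/\tau$. Proposition 3(b) then gives risk $O(\sqrt k/\tau+n^{-1/2})$. ∎

**Proof of Theorem 2.** The upper bound is Proposition 3(a). If $n\le m\le d$, the second bound in (D2) is of order $\min\{1,\tau^{-1/2}\}$. If $m>d$, the first bound gives $\mathcal M_1\ge\mathcal M_\star\gtrsim n^{-1/2}=\tau^{-1/2}$. ∎

**Proof of Theorem 3.** The upper bound follows by summing Proposition 3(c) over $i$. The lower bound on $\mathcal M_1^\lambda$ follows from the restricted form of (D2), as in the proof of Theorem 2. That form also gives $\mathcal M_\star^\lambda\gtrsim n^{-1/2}$.

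It remains to prove $\mathcal M_\star^\lambda\gtrsim e^{-\tau}$. If $m>d$, then $e^{-\tau}=e^{-n}\le n^{-1/2}$, and there is nothing more to show. If $m\le d$, take $c=(1-(k-1)\lambda,\lambda,\dots,\lambda)$ and obtain $c'$ by exchanging its first two entries. Lemma 2 and (D1) give

$$\mathcal M_\star^\lambda\ge\frac{1-k\lambda}{\sqrt2}\,e^{-\tau}. \qquad ∎$$
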